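# Nonconvex separation of partial sums: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ subsets of $\mathbb R^\ell$, $\ell\ge2$, with closed partial sums, and points of these sets that add up to a boundary point of the total sum. For convex sets, one unit vector is normal to all $2^n-1$ partial sums. For general sets, the separation property of Jofré and Rivera gives a common limiting normal to the $n$ summands. We prove that, for fixed $\ell$, the number of partial sums for which a common limiting normal can be guaranteed is $\binom{n}{\lfloor n/\ell\rfloor}$, up to a factor polynomial in $n$. The upper bound comes from finite unions of polyhedra for which no unit vector is normal to more than $\ell-1$ of the sums with more than $n/\ell$ terms. The guaranteed number is exactly $n$ when $n<\ell$, and it is asymptotic to $2^n/4$ in the plane. For semialgebraic economies with a monotone consumer, the same threshold $n/\ell$ governs which mergers of firms a price in the Second Welfare Theorem can support.

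**Key words.** Nonconvex separation – Limiting normal cone – Sums of sets – Coalition – Pareto optimum

---

## 1. Introduction

Let $Z_1,\dots,Z_n\subseteq\mathbb R^\ell$ be closed sets, and let the points $\bar z_j\in Z_j$ satisfy $\sum\bar z_j\in bd\,[\sum Z_j]$. If the sets are convex, the Hahn–Banach Theorem provides a unit vector $p$ normal to the total sum. This vector is then normal to the partial sum $Z_S=\sum_{j\in S}Z_j$ at $\bar z_S=\sum_{j\in S}\bar z_j$ for every *coalition* $S\subseteq\{1,\dots,n\}$. In economic terms, one price supports an efficient production plan however the plants are grouped into firms.

Nonconvex versions of this theorem go back to the extremal principle of Kruger and Mordukhovich ([13]) and to work of Cornet and Rockafellar described in [11]. Jofré and Rivera ([11], Corollary 2 (b)) obtain a nonzero vector in $\bigcap_j\partial d_{Z_j}(\bar z_j)$, that is, a limiting normal to each summand. For Banach spaces see [6], for the Second Welfare Theorem see [11], [12], and for later refinements see [7], [8], [15]. The separation property applies to the blocks of any partition, and so gives a common normal to at most $n$ partial sums. The closest results on overlapping sets that we know are the squeeze theorems for ordered Lipschitz functions ([5], [14]), which concern a single chain and Clarke's subdifferential.

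We ask how much of the convex conclusion survives. Assume that the partial sums are closed, as they are for compact sets. We say that a unit vector $p$ *supports* $S$ if $p\in\partial d_{Z_S}(\bar z_S)$. The answer changes abruptly at coalitions of size $n/\ell$.

- For each $k$ with $1\le k\le n/\ell-4\ell$, some unit vector supports more than a fraction $n^{-5\ell}$ of the coalitions of size $k$ (Theorem 1).
- There are sets for which every unit vector supports at most $\ell-1$ of all the coalitions of size greater than $n/\ell$ (Theorem 2).

These results are proved in Sections 3 and 4. For fixed $\ell$ they determine the guaranteed number of supported coalitions up to a polynomial factor. In $\mathbb R^3$, for instance, it grows like $(3/2^{2/3})^n\approx1.89^n$. They also show that the number $n$ given by [11] cannot be increased when $n<\ell$.

Section 5 treats two cases in which far more coalitions can be served. In the plane, the sharp asymptotic fraction is $1/4$. With Clarke's normal cone, a fraction of order $n^{-\ell}$ of all coalitions can be served, provided the tangent cone to the total sum is not the whole space. Section 6 deals with semialgebraic economies, where the vector can be chosen to support every individual agent as well.

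## 2. Preliminaries

Throughout, $\ell\ge2$, $J=\{1,\dots,n\}$ and $S^c=J\setminus S$. The closed unit ball and the unit sphere of $\mathbb R^\ell$ are $\mathbb B$ and $\mathbb S$, and $K^\circ$ is the polar of a cone $K$. A set $Z$ has *free disposal* if $Z-\mathbb R^\ell_+\subseteq Z$.

Let $Z$ be closed and $z\in Z$. We write $T(Z,z)$ for the contingent tangent cone, and call the elements of $T(Z,z)^\circ$ *regular normals*. The *limiting normal cone* $N(Z,z)$ consists of the limits of regular normals at points of $Z$ tending to $z$. Clarke's tangent and normal cones are $T_c(Z,z)$ and $N_c(Z,z)=T_c(Z,z)^\circ$. The limiting subgradient set is denoted by $\partial$, and the distance function by $d_Z$.

Parts (a)–(c) of the next proposition are standard ([16], Chapters 6, 8 and 10). Part (d) is Corollary 2 (b) of [11], and (e) is a form of Brouwer's theorem.

**Proposition 1.** *Let $Z$ be closed and $z\in Z$.*

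- (a) *$\partial d_Z(z)=N(Z,z)\cap\mathbb B$, and $N(Z,\cdot)$ has closed graph.*
- (b) *$N(T(Z,z),0)\subseteq N(Z,z)$ and $T(Z,z)+T_c(Z,z)\subseteq T(Z,z)$.*
- (c) *If a Lipschitz function $f$ has a local minimum over $Z$ at $z$, then $0\in\partial f(z)+N(Z,z)$.*
- (d) *If $Z_j$ are finitely many closed sets, $z_j\in Z_j$ and $\sum z_j\in bd\,[\sum Z_j]$, then $\bigcap_jN(Z_j,z_j)$ contains a unit vector.*
- (e) *If $G:\mathbb B\to\mathbb R^\ell$ is continuous and $\langle p,G(p)-x\rangle>0$ for all $p\in\mathbb S$, then $x\in G(\mathbb B)$.*

A family of coalitions is *decreasing* if it is closed under taking subsets, and *increasing* if it is closed under taking supersets. We shall use the Lovász Local Lemma, the inequalities of Harris and Hoeffding (see [2]), and an inequality of Gladkov ([9], Theorem 2.1), in the following forms.

**Proposition 2.**

- (a) *Suppose that each of finitely many events has probability at most $\beta$ and is mutually independent of all but at most $D$ of them, itself included. If $e\beta D\le1$, then with positive probability none occurs.*

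*Let $\mu$ be the law of a coalition that contains each $j\in J$ independently with probability $\tau$.*

- (b) *$\mu(\mathcal D\cap\mathcal D')\ge\mu(\mathcal D)\mu(\mathcal D')$ for decreasing families $\mathcal D,\mathcal D'$.*
- (c) *$\mu\{|S|\le\tau n-t\}\le\exp(-2t^2/n)$ for $t\ge0$.*
- (d) *If $\mathcal A,\mathcal C_1,\dots,\mathcal C_r,\mathcal D$ partition the family of all coalitions and each $\mathcal A\cup\mathcal C_i$ is increasing, then $\sum_{i<i'}\mu(\mathcal C_i)\mu(\mathcal C_{i'})\le\mu(\mathcal A)\mu(\mathcal D)$.*

**Definition 1.** A *boundary system* consists of sets $Z_j\subseteq\mathbb R^\ell$ and points $\bar z_j\in Z_j$, $j\in J$, such that every $Z_S$ is closed and $\bar z_J\in bd\,Z_J$. We let $M(n,\ell)$ be the largest integer $M$ such that, in every boundary system, some unit vector supports at least $M$ nonempty coalitions.

We translate the sets so that every $\bar z_j=0$, and put $Z_\emptyset=\{0\}$. By Proposition 1 (a), a unit vector $p$ supports $S$ exactly when $p\in N(Z_S,0)$. By Proposition 1 (d), $M(n,\ell)\ge n$.

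A family $(A_S)_{S\subseteq J}$ of sets containing $0$, with $A_\emptyset=\{0\}$, is *superadditive* if $A_S+A_{S'}\subseteq A_{S\cup S'}$ whenever $S\cap S'=\emptyset$. In such a family $A_S$ increases with $S$. The partial sums $Z_S$ are an example.

## 3. A separation property for partial sums

**Theorem 1.** *Let $k$ be an integer with $1\le k\le n/\ell-4\ell$. In every boundary system there is a unit vector $p$ such that $p\in\partial d_{Z_S}(\bar z_S)$ for more than $n^{-5\ell}\binom nk$ coalitions $S$ of size $k$.*

A coalition that is not supported by $p$ can move in a direction of increase of $p$. If most coalitions can do so for every $p$, we assign them to small regions of the sphere so that overlapping regions receive disjoint coalitions. Their movements can then be added, and the sums cover a neighborhood of the origin.

Labelling a triangulation by disjoint sets is an idea used by Aharoni and Haxell ([1]). The number $\ell$ enters as it does in the Shapley–Folkman lemma ([17]) and the colorful Carathéodory theorem ([3]). Lemma 2 below is in the spirit of Gromov's overlap theorems ([10]).

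An *ascent path for $q$ in $A$* is a continuous map $\gamma:[0,1]\to A$ such that $\gamma(0)=0$ and, for some $\theta>0$,
$$\langle q,\gamma(t)\rangle\ge\theta\|\gamma(t)\|>0\qquad(0<t\le1).$$
It is then also an ascent path for every $p$ with $\|p-q\|<\theta$.

**Lemma 1.** *If $Z$ is closed, $0\in Z$ and $q\notin N(Z,0)$, then $Z$ contains an ascent path for $q$.*

*Proof.* By Proposition 1 (a), there are $\theta,\rho>0$ such that $q\notin N(Z,y)+\theta\mathbb B$ for all $y\in Z\cap2\rho\mathbb B$. Given $x\in Z\cap\rho\mathbb B$ and $0<h\le\rho$, let $y$ minimize $\theta\|y-x\|-\langle q,y-x\rangle$ over $Z\cap(x+h\mathbb B)$. Proposition 1 (c) excludes $\|y-x\|<h$. Comparing with the value at $x$, we get
$$\|y-x\|=h,\qquad\langle q,y-x\rangle\ge\theta h.$$

Starting at $0$, make $r$ such steps with $h=\rho/r$. The resulting polygonal line $\gamma_r:[0,\rho]\to\mathbb R^\ell$ is $1$-Lipschitz, stays within $\rho/r$ of $Z$, and satisfies $\langle q,\gamma_r(t)\rangle\ge\theta t$. A subsequence converges uniformly, and its limit, reparametrized on $[0,1]$, is an ascent path. $\square$

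The next lemma makes a random choice depend continuously on a parameter while avoiding events of small probability. Put
$$\varepsilon=\frac1{3(\ell+1)^2(n+\ell)^\ell}.\tag{1}$$

**Lemma 2.** *Let $\Omega$ be a probability space, and give $\Omega^n$ the product measure. Let finitely many open sets $O_a$ cover a compact set $F\subseteq\mathbb R^\ell$, and let $E_a\subseteq\Omega^n$ be events of probability at most $\varepsilon$. Then there are compact sets $F_a\subseteq O_a$ with union $F$, and probability measures $\pi_1(p),\dots,\pi_n(p)$ on a fixed finite subset of $\Omega$, continuous in $p\in F$, such that the sets $X(p)=\prod_j\operatorname{supp}\pi_j(p)$ satisfy:*

- (a) *at most $\ell$ factors of $X(p)$ have more than one element;*
- (b) *$X(p)\cap E_a=\emptyset$ for $p\in F_a$;*
- (c) *for some $\eta>0$, $X(p)\cap X(p')\ne\emptyset$ whenever $\|p-p'\|<\eta$.*

*Proof.* Take the standard triangulation of a cubic grid, with $\ell!$ simplices in each cube. Every vertex belongs to $(\ell+1)!$ simplices. We keep only the simplices that meet $F$, and choose the grid so fine that each such simplex $\sigma$ lies in some $O_{a(\sigma)}$. Let $F_a$ be the union of the sets $\sigma\cap F$ with $a(\sigma)=a$. Number the vertices $v_1,\dots,v_r$, and let $\lambda_1,\dots,\lambda_r$ be the barycentric coordinate functions.

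Choose $\omega^1,\dots,\omega^r\in\Omega^n$ independently at random. A *hybrid* of $\sigma$ is a point
$$(\omega_1^{s(1)},\dots,\omega_n^{s(n)}),\qquad s(1)\le\dots\le s(n),$$
where every $v_{s(j)}$ is a vertex of $\sigma$. There are $\binom{n+\ell}{\ell}$ choices of $s(\cdot)$, and each gives a point distributed according to the product measure. So the event that some hybrid of $\sigma$ lies in $E_{a(\sigma)}$ has probability at most $\beta=\varepsilon(n+\ell)^\ell/\ell!$.

This event depends only on the samples at the vertices of $\sigma$, and at most $D=(\ell+1)(\ell+1)!$ simplices share a vertex with $\sigma$. Since $e\beta D=e/3<1$, Proposition 2 (a) lets us fix samples for which none of these events occurs.

For $p\in F$, cut $[0,n]$ into consecutive intervals $I_1(p),\dots,I_r(p)$ of lengths $n\lambda_1(p),\dots,n\lambda_r(p)$. Let $\pi_j(p)$ be the sum over $s$ of point masses at $\omega^s_j$, with weights equal to the lengths of $I_s(p)\cap[j-1,j]$. These measures are continuous in $p$.

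At most $\ell+1$ intervals have positive length, which gives (a). If $p\in\sigma$, every point of $X(p)$ is a hybrid of $\sigma$, which gives (b). By continuity, every $p_0\in F$ has a neighborhood on which $X(p)\supseteq X(p_0)$. A Lebesgue number of this cover gives (c). $\square$

We state the main construction in a form that will also serve in Section 6.

**Proposition 3.** *Let $(A_S)$ be superadditive, $1\le k\le n/\ell-4\ell$, and $R\subseteq J$ with $|R|\le\ell$. Let $F\subseteq\mathbb S$ be compact. Suppose that, for each $q\in F$, there are at most $n^{-5\ell}\binom nk$ coalitions $S$ of size $k$ for which $A_S$ contains no ascent path for $q$. Then there is a continuous map $g:F\times[0,1]\to A_{J\setminus R}$ with*
$$g(p,0)=0,\qquad\langle p,g(p,1)\rangle>0\qquad(p\in F).$$

*Proof.* By compactness, $F$ is covered by finitely many open balls $O_a$ with the following property. Outside a family $\mathcal D_a$ of at most $n^{-5\ell}\binom nk$ coalitions of size $k$, every coalition $S$ of size $k$ has a path $\gamma_{a,S}$ in $A_S$ that is an ascent path for all $p\in O_a$.

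Put $m=k+4\ell\le n/\ell$ and $\Omega=[0,1]$. A point $\omega\in\Omega^n$ ranks the elements $j\in J$ by the values $\omega_j$, with ties broken by index. For $i=1,\dots,\ell$, let $S_i(\omega)$ consist of the elements of ranks $(i-1)m+1,\dots,im$. These coalitions are disjoint, and each is uniformly distributed among the coalitions of size $m$.

Let $E_a$ be the event that some $S_i(\omega)$ contains a member of $\mathcal D_a$. Its probability is at most
$$\ell\binom mk n^{-5\ell}\le\ell\,(n/2)^{4\ell}n^{-5\ell}\le\varepsilon,$$
because $n+\ell\le2n$ and $3\ell(\ell+1)^2\le8^\ell$. Apply Lemma 2, and decrease $\eta$ so that $F_a+\eta\mathbb B\subseteq O_a$ for every $a$.

For $q\in F$ put
$$W_i(q)=\bigcap_{\omega\in X(q)}S_i(\omega).$$
As $\omega$ ranges over $X(q)$, at most $\ell$ of its coordinates vary, and the rank of any other element changes by at most $\ell$. Hence, for a fixed $\omega\in X(q)$, the set $W_i(q)$ contains all of $S_i(\omega)$ except possibly the varying elements, the first $\ell$ elements and the last $\ell$ elements. Therefore $|W_i(q)\setminus R|\ge m-4\ell=k$.

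Take the barycentric subdivision of a fine triangulation of $\mathbb S$. Color each vertex $v$ by $i(v)\in\{1,\dots,\ell\}$, according to the dimension of the face of which it is the barycenter. Adjacent vertices have different colors. The barycentric coordinates $\phi_v$ form a partition of unity, and we may assume that their supports have diameter less than $\eta/2$.

For each $v$ such that $\phi_v$ does not vanish identically on $F$, choose

- a point $q_v\in F$ with $\phi_v(q_v)>0$,
- an index $a(v)$ with $q_v\in F_{a(v)}$,
- a coalition $S_v\subseteq W_{i(v)}(q_v)\setminus R$ of size $k$.

By Lemma 2 (b), $S_v\notin\mathcal D_{a(v)}$. We may thus put $\gamma_v=\gamma_{a(v),S_v}$ and define
$$g(p,t)=\sum_v\gamma_v\big(t\phi_v(p)\big).\tag{2}$$
This map is continuous and $g(p,0)=0$. If $\phi_v(p)>0$, then $p\in O_{a(v)}$, so $\gamma_v$ is an ascent path for $p$. It follows that $\langle p,g(p,1)\rangle>0$.

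Finally, suppose that $\phi_v(p)>0$ and $\phi_{v'}(p)>0$ with $v\ne v'$. Then $i(v)\ne i(v')$ and $\|q_v-q_{v'}\|<\eta$. Lemma 2 (c) gives $\omega\in X(q_v)\cap X(q_{v'})$, so that $S_v\subseteq S_{i(v)}(\omega)$ and $S_{v'}\subseteq S_{i(v')}(\omega)$. The nonzero terms of (2) therefore come from pairwise disjoint subsets of $J\setminus R$. By superadditivity, $g(p,t)\in A_{J\setminus R}$. $\square$

*Proof of Theorem 1.* Suppose that no such vector exists. By Lemma 1, Proposition 3 applies with $A_S=Z_S$, $F=\mathbb S$ and $R=\emptyset$. The map $G(tp)=g(p,t)$ is continuous on $\mathbb B$ and takes values in $Z_J$. By Proposition 1 (e), its image contains every $x$ with $\|x\|<\min_{p\in\mathbb S}\langle p,g(p,1)\rangle$. This contradicts $0\in bd\,Z_J$. $\square$

*Remark 1.* Theorem 1 does not assert that its vector also supports every singleton. We obtain both properties together, for semialgebraic economies, in Theorem 5.

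## 4. An example for large coalitions

**Theorem 2.** *For all $n\ge1$ and $\ell\ge2$ there is a boundary system in which every unit vector supports at most $\ell-1$ coalitions of size greater than $n/\ell$. Its sets are finite unions of convex polyhedra and have free disposal.*

We first show that superadditivity is the only restriction on the polyhedral cones with free disposal that can occur as local shapes of partial sums.

**Lemma 3.** *Let $(K_S)$ be superadditive, with $K_J\ne\mathbb R^\ell$. Suppose that each $K_S$, $S\neq\emptyset$, is a finite union of convex polyhedral cones and has free disposal. Then there is a boundary system with $\bar z_j=0$ such that every $Z_S$ coincides with $K_S$ near $0$. Its sets are finite unions of convex polyhedra and have free disposal.*

*Proof.* Assign distinct powers $b_S\ge1$ of $n+1$ to the nonempty coalitions, and let $Q=[-\frac1{2n},\frac1{2n}]^\ell$. For $j\in S$ put
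$$(t_{S,j},L_{S,j})=\begin{cases}\big(-(|S|-1)b_S,\ K_S\cap Q\big)&\text{if }j=\min S,\\ \big(b_S,\ \{0\}\big)&\text{otherwise.}\end{cases}$$
The numbers $t_{S,j}$, $j\in S$, add up to zero. Their sum over a nonempty proper subset of $S$ is $cb_S$, for an integer $c$ with $0<|c|<n$. Considering the largest power with a nonzero coefficient, we obtain:

> (∗) If $\sum t_{S,j}=0$ over some set of pairs $(S,j)$, then for each $S$ this set contains either all or none of the pairs $(S,j)$, $j\in S$.

With $u=(1,-1,0,\dots,0)$, define
$$Z_j=\bigcup_{S\ni j}\big(t_{S,j}u+L_{S,j}-\mathbb R^\ell_+\big).$$
These sets have free disposal and contain $0$. Their partial sums are finite unions of polyhedra, hence closed. Choosing the piece indexed by $S$ for every $j\in S$ shows that $K_S\cap Q\subseteq Z_S$.

Conversely, let $x\in Z_S$ with $\|x\|_\infty<1/2$. There are coalitions $S(j)\ni j$, for $j\in S$, such that
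$$x\in tu+y-\mathbb R^\ell_+,\qquad t=\sum_{j\in S}t_{S(j),j},\qquad y\in\sum_{j\in S}L_{S(j),j}.$$
Here $t$ is an integer and $\|y\|_\infty\le1/2$. If $t\ne0$, one of the first two coordinates of $x$ would be at most $-1/2$. So $t=0$, and by (∗) the distinct coalitions $S(j)$ form a partition of $S$. Superadditivity gives $y\in K_S$, and free disposal gives $x\in K_S$.

Thus $Z_S$ and $K_S$ agree near $0$. Since $K_J$ is a cone other than $\mathbb R^\ell$, we have $0\in bd\,Z_J$. $\square$

*Proof of Theorem 2.* Let $e_1,\dots,e_\ell$ be the standard basis and $e_0=-(e_1+\dots+e_\ell)$. For $h=1,\dots,\ell$, let $\xi_h$ have coordinate $-\ell$ in position $h$ and $1$ elsewhere. Then $\langle\xi_h,e_i\rangle=1$ for all $i\in\{0,\dots,\ell\}\setminus\{h\}$.

We choose convex cones $H_{S,i}$, for $S\ne\emptyset$ and $0\le i\le\ell$, each generated by $\ell$ vectors, so that:

- (i) $e_i\in int\,H_{S,i}$, and $H_{S,i}\subseteq H_{S',i}$ when $S\subseteq S'$;
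- (ii) $\xi_h$ is positive on the generators of $H_{S,i}$ when $i\ne h$;
- (iii) any $\ell$ vectors in the list of all generators of all these cones are linearly independent.

To do this, let $\Delta_i\subset e_i^\perp$ be an $(\ell-1)$-simplex with $0$ in its relative interior, and start with the vertices of $e_i+\rho|S|\Delta_i$ as generators. For small $\rho>0$, (i) and (ii) hold. Moreover, when $S\subsetneq S'$, the generators of $H_{S,i}$ are interior to $H_{S',i}$. These properties persist under small perturbations of the generators, and a generic perturbation gives (iii).

Put
$$\kappa(S)=\left\lfloor\frac{|S|}{\lfloor n/\ell\rfloor+1}\right\rfloor.$$
Then $\kappa(S)+\kappa(S')\le\kappa(S\cup S')$ for disjoint coalitions, and $\kappa(J)\le\ell-1$. Also, $\kappa(S)\ge1$ exactly when $|S|>n/\ell$. For $S\neq\emptyset$ define
$$K_S=\bigcup_{\substack{I\subseteq\{1,\dots,\ell\}\\|I|\le\kappa(S)}}\Big(H_{S,0}+\sum_{i\in I}H_{S,i}\Big).\tag{3}$$
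This family is superadditive, by (i) and the convexity of the cones $H_{S,i}$.

Each piece of $K_J$ omits some index $h\in\{1,\dots,\ell\}$, so $\xi_h$ is nonnegative on it by (ii). Since $\langle\xi_h,-e_0\rangle=-1$, we have $-e_0\notin K_J$.

Now let $|S|>n/\ell$, and let $V_S$ be the set of generators of $H_{S,0},\dots,H_{S,\ell}$. The cone $K_S$ contains $e_0,\dots,e_\ell$, so it has no nonzero regular normal at the origin. Any other point $x\in K_S$ is a nonnegative combination of the generators of one piece in (3), in which some $v\in V_S$ has a positive coefficient. Then $x\pm tv\in K_S$ for small $t$, and every regular normal at $x$ is orthogonal to $v$. Passing to limits,
$$N(K_S,0)\subseteq\bigcup_{v\in V_S}v^\perp.$$
By (iii), a nonzero vector is orthogonal to at most $\ell-1$ generators. It therefore lies in $N(K_S,0)$ for at most $\ell-1$ coalitions with $|S|>n/\ell$.

Finally, by (i), the intersection of the cones $H_{S,0}$ contains a cone $H$ generated by a basis, and $K_S+H\subseteq K_S$ for $S\ne\emptyset$. Apply a linear automorphism that takes $H$ onto $-\mathbb R^\ell_+$. This gives free disposal, and transforms all normal cones by one invertible linear map. Lemma 3 completes the proof. $\square$

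**Corollary 1.** *For $n\ge1$ and $\ell\ge2$,*
$$n^{-9\ell}\binom n{\lfloor n/\ell\rfloor}\le M(n,\ell)\le\ell-1+\sum_{k=1}^{\lfloor n/\ell\rfloor}\binom nk.$$
*In particular, for fixed $\ell$,*
$$\lim_{n\to\infty}M(n,\ell)^{1/n}=\frac{\ell}{(\ell-1)^{1-1/\ell}}.$$
*Moreover, $M(n,\ell)=n$ whenever $n<\ell$.*

*Proof.* The upper bound follows from Theorem 2. If $k=\lfloor n/\ell\rfloor-4\ell\ge1$, the lower bound follows from Theorem 1, because $\binom nk\ge n^{-4\ell}\binom n{k+4\ell}$. Otherwise its left side is at most $1$. Stirling's formula gives the limit.

For $\ell=n+1$ the upper bound equals $n$. For larger $\ell$, take the product of each set of that example with $\mathbb R^{\ell-n-1}$. The reverse inequality is Proposition 1 (d). $\square$

*Remark 2.* The number $\ell-1$ in Theorem 2 is optimal when $n\ge\ell(\ell-1)$. Indeed, $J$ can then be split into $\ell-1$ coalitions of size greater than $n/\ell$, and Proposition 1 (d) supports them all.

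*Remark 3.* The example relies on the origin having many decompositions. Suppose instead that the sets are compact and $\bar z_J$ has only one decomposition. A regular normal to $Z_J$ at $\sum z_j$ is a regular normal to each $Z_S$ at $\sum_{j\in S}z_j$, and decompositions of points tending to $\bar z_J$ converge to $(\bar z_j)$. Hence every unit vector in $N(Z_J,\bar z_J)$ supports all coalitions.

## 5. Two special cases: the plane and Clarke's normal cone

For $\ell\ge3$, Corollary 1 shows that only an exponentially small fraction of the coalitions can be guaranteed. The plane behaves differently.

**Theorem 3.** *$M(n,2)\ge2^{n-2}-1$ for all $n$, and $M(n,2)/2^n\to1/4$ as $n\to\infty$.*

*Proof.* Let $\mu$ be the uniform measure on coalitions.

*Lower bound.* Let $\mathcal D_q$ be the family of coalitions $S$, including $\emptyset$, for which $Z_S$ contains no ascent path for $q$. It is decreasing. By Lemma 1, it suffices to find $q\in\mathbb S$ with $\mu(\mathcal D_q)\ge1/4$. Suppose there is none.

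Consider the graph whose vertices are the $S$ with $S\notin\mathcal D_q$ and $S^c\notin\mathcal D_q$, two vertices being adjacent when they are disjoint. Let $\mathcal C_1,\dots,\mathcal C_r$ be its components and $c_i=\mu(\mathcal C_i)$. Then $c=\sum c_i>1/2$.

Two vertices $S\subseteq S'$ lie in the same component, since both are adjacent to the complement of $S'$. Hence, with $\mathcal A=\{S\notin\mathcal D_q:S^c\in\mathcal D_q\}$, each family $\mathcal A\cup\mathcal C_i$ is increasing. Proposition 2 (d) gives
$$\sum_{i<i'}c_ic_{i'}<\frac1{16}.$$
So at most one $c_i$ exceeds $1/4$. If none did, the left side would be at least $(c^2-c/4)/2>1/16$. Thus exactly one component, say $\mathcal G_q$, has measure greater than $1/4$. For $p$ near $q$ we have $\mathcal D_p\subseteq\mathcal D_q$, and therefore $\mathcal G_q\subseteq\mathcal G_p$.

By compactness, we can divide the circle into closed arcs and attach to each arc a coalition $S$ and a path in $Z_S$, such that, for all $p$ in the arc, $S\in\mathcal G_p$ and the path is an ascent path for $p$.

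At a common endpoint $p$ of two arcs, their coalitions are joined by a walk in $\mathcal G_p$. We may take this walk of positive length, since every vertex is adjacent to its complement. Each coalition on it has an ascent path for all vectors near $p$. Insert a short arc near $p$ for each intermediate vertex of the walk. Neighboring arcs now carry disjoint coalitions.

Enlarge the arcs slightly to open arcs and take a subordinate partition of unity. Formula (2) defines a map into $Z_J$, and the argument of Theorem 1 gives $0\in int\,Z_J$, a contradiction.

*Upper bound.* Let $\alpha$ be a positive nondecreasing function on coalitions. For $S\ne\emptyset$ let $K_S=\{(x,y):y\le h_S(x)\}$, where
$$h_S(x)=\begin{cases}-\alpha(S)\,x&\text{if }x\le0,\\-\alpha(S^c)\,x&\text{if }x\ge0.\end{cases}$$
These cones have free disposal, and $h_S$ increases with $S$.

For disjoint $S,S'$ we claim that $h_S(x)+h_{S'}(x')\le h_{S\cup S'}(x+x')$. This is clear when $x$ and $x'$ have the same sign. If $x<0<x'$, then $\alpha(S)\le\alpha(J\setminus S')$, so moving both numbers toward zero by the same amount does not decrease the left side. This reduces the claim to the case in which one of them is zero.

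Lemma 3 therefore applies. All nonzero normals are positive multiples of vectors $(s,1)$, and $(s,1)\in N(K_S,0)$ only if
$$\alpha(S)\le s\le\alpha(S^c)\qquad\text{or}\qquad s\in\{\alpha(S),\alpha(S^c)\}.\tag{4}$$

We choose $\alpha$ by a variant of the tribes construction ([4]). For $n\geq4$, put $b=\lfloor\frac12\log_2n\rfloor$, $m=\lfloor n/b\rfloor$ and $\tau=2^{-b}$, so that $\tau\to0$ and $m\tau\to\infty$. Fix disjoint blocks $B_1,\dots,B_m\subseteq J$ of size $b$. Let $t(S)$ be the largest $i$ with $B_i\subseteq S$, or $0$ if there is none, and set
$$\alpha(S)=1+t(S)+\sum_{j\in S}2^{-j}.$$

Since $\alpha$ is injective, at most two coalitions satisfy the second alternative in (4). The first implies $t(S)\le i\le t(S^c)$, where $i=\lfloor s\rfloor-1$. For $i=0$ this event has probability at most $(1-\tau)^m=o(1)$.

For $1\le i\le m$, the event requires that none of the last $r=m-i$ blocks lies in $S$, and that $B_i$ or one of these blocks lies in $S^c$. Its probability is at most
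$$\tau+(1-\tau)^r-(1-2\tau)^r=e^{-\tau r}-e^{-2\tau r}+o(1)\le\tfrac14+o(1),$$
uniformly in $r$. $\square$

The exponential loss for $\ell\ge3$ is caused by the use of limiting normals. The next theorem applies, in particular, to the sets of Theorem 2.

**Theorem 4.** *Consider a boundary system with $T(Z_J,\bar z_J)\ne\mathbb R^\ell$. There is a unit vector that belongs to $N_c(Z_S,\bar z_S)$ for more than*
$$\frac{2^n}{3(\ell+1)^2(n+\ell)^\ell}$$
*coalitions $S$, the empty one included.*

*Proof.* Put $C_S=T_c(Z_S,0)$. For a chain $S_1\subseteq\dots\subseteq S_r$, Proposition 1 (b) and induction give
$$C_{S_1}+\dots+C_{S_r}\subseteq T(Z_{S_r},0)\subseteq T(Z_J,0).\tag{5}$$
This is a geometric form of the squeeze theorems in [5], [14].

Let $\mathcal E_q=\{S:q\in C_S^\circ\}$. Since polar cones are closed, $\mathcal E_p\subseteq\mathcal E_q$ for $p$ near $q$. Suppose that every $\mathcal E_q$, $q\in\mathbb S$, has uniform measure at most the number $\varepsilon$ in (1). Identify coalitions with points of $\{0,1\}^n$, and apply Lemma 2 with $\Omega=\{0,1\}$ and $F=\mathbb S$. We obtain $X(p)\cap\mathcal E_p=\emptyset$ for all $p\in\mathbb S$.

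Let $x_j(p)$ be the mass of $\pi_j(p)$ at $1$. The coalitions $S_t(p)=\{j:x_j(p)>t\}$, $0<t<1$, form a chain in $X(p)$. With $\Pi_S$ the projection onto $C_S$, define
$$g(p)=\int_0^1\Pi_{S_t(p)}(p)\,dt.$$
This map is continuous, because the length of $\{t:S_t(p)=S\}$ is continuous in $p$ for each $S$. By (5), it takes values in $T(Z_J,0)$.

For $S\notin\mathcal E_p$ we have $\langle p,\Pi_S(p)\rangle=\|\Pi_S(p)\|^2>0$. Hence $\langle p,g(p)\rangle>0$, so $g/\|g\|$ is homotopic to the identity of $\mathbb S$ and is onto. This gives $T(Z_J,0)=\mathbb R^\ell$, a contradiction. $\square$

## 6. An application to welfare economics: mergers of firms

We use the model of [11], Section 5. There are $\ell$ goods, a total endowment $w$, and $n$ firms with production sets $Y_j$. Each of finitely many consumers has a closed consumption set $X_i$, and $P_i(x)\subseteq X_i$ is the set of bundles that this consumer strictly prefers to $x_i$.

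An allocation $(x,y)\in\prod X_i\times\prod Y_j$ is *feasible* if $\sum x_i-\sum y_j=w$. A feasible allocation $(\bar x,\bar y)$ is a *Pareto optimum* if no feasible allocation has $x_i\in cl\,P_i(\bar x)$ for all $i$ and $x_i\in P_i(\bar x)$ for some $i$.

If the firms in $S$ merge, the new firm has production set $Y_S=\sum_{j\in S}Y_j$ and plan $\bar y_S=\sum_{j\in S}\bar y_j$. We ask whether this plan still satisfies the first-order condition at the supporting price.

**Theorem 5.** *Let $(\bar x,\bar y)$ be a Pareto optimum with $\bar x_i\in cl\,P_i(\bar x)$ for all $i$. Assume that the sets $Y_j$ and $cl\,P_i(\bar x)$ are semialgebraic, that every $Y_S$ is closed, and that $cl\,P_{i_0}(\bar x)+\mathbb R^\ell_{++}\subseteq P_{i_0}(\bar x)$ for some $i_0$. Then there is a unit vector $\bar p$ such that:*

- (a) *$\bar p\in\partial d_{Y_j}(\bar y_j)$ for every firm, and $-\bar p\in\partial d_{cl\,P_i(\bar x)}(\bar x_i)$ for every consumer;*
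- (b) *for every integer $s$ with $1\le s\le n/\ell-3\ell\sqrt{n\ln n}$, the vector $\bar p$ is a regular normal to $Y_S$ at $\bar y_S$ for at least $n^{-6\ell^2}\binom ns$ coalitions $S$ of size $s$.*

*Proof.* If the range of $s$ is empty, this is Theorem 2 of [11], after normalization. Otherwise $n>9\ell^4\ln n$ and $\sqrt{n\ln n}\ge5$. Put $k=\lfloor n/\ell\rfloor-4\ell$. Every $s$ in the range then satisfies
$$s\le k-2\ell\sqrt{n\ln n}.\tag{6}$$

As in [15], we pass to tangent cones. Let $K_S=T(Y_S,\bar y_S)$ and $C_i=-T(cl\,P_i(\bar x),\bar x_i)$.

If $Z$ is semialgebraic and $v\in T(Z,z)$, the bounded semialgebraic function $d_Z(z+tv)/t$ has a limit as $t\downarrow0$, and this limit must be $0$. Consequently, a sum of tangent vectors to semialgebraic sets is tangent to their sum. So $(K_S)$ is superadditive, and $K_J+\sum C_i$ is contained in the tangent cone at $0$ to
$$(Y_J-\bar y_J)-\sum_i\big(cl\,P_i(\bar x)-\bar x_i\big).$$
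This set misses $\mathbb R^\ell_{++}$, since giving a positive surplus to consumer $i_0$ would contradict Pareto optimality. As $\mathbb R^\ell_{++}$ is an open cone,
$$\Big(K_J+\sum_iC_i\Big)\cap\mathbb R^\ell_{++}=\emptyset.\tag{7}$$

For $p\in\mathbb R^\ell$, let $\mathcal D_p=\{S:p\in K_S^\circ\}$. This family is decreasing, so the fraction $\delta_r(p)$ of the coalitions of size $r$ that belong to it is nonincreasing in $r$. Consider the cone
$$U=\{p\in\mathbb R^\ell:\delta_k(p)>n^{-5\ell}\}.$$

*Step 1: $U^\circ\subseteq K_{J\setminus R}$ whenever $|R|\le\ell$.* Let $x\in U^\circ$ be nonzero and $0<\eta<\|x\|$. The set $F=\{p\in\mathbb S:\langle p,x\rangle\ge\eta\}$ does not meet $U$. If $q\notin K_S^\circ$, a suitable segment in $K_S$ is an ascent path for $q$. Hence Proposition 3 gives a map $g:F\times[0,1]\to K_{J\setminus R}$.

For $\Lambda>0$, $p\in\mathbb S$ and $0\le t\le1$, put
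$$G(tp)=\begin{cases}t\Lambda\,(\langle p,x\rangle-\eta)\,g(p,1)&\text{if }p\in F,\\0&\text{otherwise.}\end{cases}$$
This is a continuous map from $\mathbb B$ into $K_{J\setminus R}$. For large $\Lambda$,
$$\langle p,G(p)+3\eta p-x\rangle>0\qquad(p\in\mathbb S).$$
Indeed, this is clear when $\langle p,x\rangle\le2\eta$, and elsewhere $\langle p,G(p)\rangle\ge\Lambda\eta\min_{q\in F}\langle q,g(q,1)\rangle$. By Proposition 1 (e), $x\in K_{J\setminus R}+3\eta\mathbb B$. Letting $\eta\to0$ proves the inclusion.

*Step 2: choice of the price.* By Carathéodory's theorem for cones, each point of $\sum_jK_{\{j\}}$ lies in $\sum_{j\in R}K_{\{j\}}\subseteq K_R$ for some $R$ with $|R|\le\ell$. Step 1 then gives
$$U^\circ+\sum_jK_{\{j\}}\subseteq K_J.$$
By (7), the origin is a boundary point of $U^\circ+\sum_jK_{\{j\}}+\sum_iC_i$. Proposition 1 (d) provides a unit vector $\bar p$ that is a limiting normal at $0$ to each of these cones. Assertion (a) follows from Proposition 1 (a) and (b). In addition, $\bar p\in U^{\circ\circ}=cl\,co\,U$.

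*Step 3: counting.* Let $\mu$ be the product measure with $\tau=k/n$. By Markov's inequality, $\mu\{|S|\le k\}\ge1/(k+1)\ge1/n$. Hence $\mu(\mathcal D_p)\ge n^{-5\ell-1}$ for $p\in U$.

Every $p\in co\,U$ is a sum of at most $\ell$ vectors $p_h\in U$, and $\mathcal D_p\supseteq\bigcap_h\mathcal D_{p_h}$. Proposition 2 (b) gives $\mu(\mathcal D_p)\ge n^{-5\ell^2-\ell}$. The same bound holds for $\bar p$, since $\mathcal D_p\subseteq\mathcal D_{\bar p}$ for $p$ near $\bar p$.

Finally, by the monotonicity of $\delta_r$, (6) and Proposition 2 (c),
$$\delta_s(\bar p)\ge\mu(\mathcal D_{\bar p})-\mu\{|S|<s\}\ge n^{-5\ell^2-\ell}-n^{-8\ell^2}\ge n^{-6\ell^2}.$$
This proves (b). $\square$

*Remark 4.* The leading term $n/\ell$ in (b) cannot be increased. Take the sets of Theorem 2 as production sets, with $\bar y_j=0$. Add one consumer with $X_1=\mathbb R^\ell_+$, $P_1(x)=x+\mathbb R^\ell_{++}$ and $\bar x=w=(1,\dots,1)$. Free disposal and $0\in bd\,Y_J$ imply $Y_J\cap\mathbb R^\ell_{++}=\emptyset$, so this allocation is a Pareto optimum, and all assumptions of Theorem 5 hold. Yet every nonzero price satisfies the limiting first-order condition for at most $\ell-1$ of the mergers of more than $n/\ell$ firms.
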